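**RANDOM WALKS AT BOUNDED DISTANCE AFTER A CHANGE OF TIME: A COMPLETE INVARIANT**

Claude

*Autonomous unpublished manuscript*

> Let $S$ and $S'$ be random walks in $\mathbb R^d$, $d\ge2$, whose steps $X$ and $X'$ are bounded, with mean 0 and nonsingular covariances. Put $q(u)=E(u\cdot X)^2$ and $k(u)=E(u\cdot X)^3$, and define $q',k'$ likewise. We prove that the walks can be coupled so that, after a random change of time, their distance never exceeds a constant, if and only if for some $\beta>0$, $q'=\beta q$ and $q$ divides $k'-\beta k$. Otherwise, under every coupling, almost surely no change of time keeps the distance bounded. In particular, $S$ can follow a Brownian curve at bounded distance exactly when $q$ divides $k$. The coupling is built by deforming pieces of path of controlled $p$-variation. The obstruction is found by iterating a boundary that remembers the order in which it is touched.

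*Key words and phrases.* Strong approximation, Fréchet distance, $p$-variation, harmonic polynomials.

**1. Introduction.** Call a random vector $X$ in $\mathbb R^d$ *admissible* if it is bounded and has mean 0 and a nonsingular covariance. Let $S_n$ be the partial sums of independent copies of $X$, and $S(t):=S_{\lfloor t\rfloor}$. Komlós, Major and Tusnády [9] for $d=1$, and Einmahl [4] and Zaitsev [15] for $d>1$, constructed a Brownian motion $B$ with $|S_n-B(n)|=O(\log n)$ a.s. The logarithm is necessary: by Bártfai [1], two such walks with $S_n-S_n'=o(\log n)$ a.s. have the same step law.

Huang and Dudley [7] found that the logarithm disappears in $p$-variation. For a function $f$ on an interval, let $v_p(f)$ be the supremum of $\sum|f(t_i)-f(t_{i-1})|^p$ over finite increasing sequences, and $\|f\|_{(p)}:=v_p(f)^{1/p}$. They showed that for $2<p<\infty$ the uniform empirical process can be approximated by a Brownian bridge at the rate $n^{1/p-1/2}$, which is just the rate forced by its jumps.

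Now $p$-variation does not depend on the parametrization of a path, whereas Bártfai's argument does. So one may ask whether at $p=\infty$, if time may be changed, the jumps are again the only obstacle. Define the *Fréchet distance* of paths on $[0,\infty)$ by
$$d_F(f,g):=\inf_\lambda\ \sup_{t\ge0}|f(t)-g(\lambda(t))|,$$
where $\lambda$ ranges over increasing homeomorphisms of $[0,\infty)$. For $d=1$, Skorokhod's embedding [13] makes $d_F(S,B)$ bounded for every admissible $X$. For $d\ge2$ a lattice walk cannot be embedded, since points are polar. Comparisons of the two curves, or of their exit distributions, have then used couplings whose errors grow with the length of the path; see for example [2], [5], [14].

The answer for $d\ge2$ turns out to depend on part of the third moment, and on nothing beyond it. Let $q(u):=E(u\cdot X)^2$ and $k(u):=E(u\cdot X)^3$. Primes refer to a second walk.

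THEOREM 1. *Let $d\ge2$ and let $X$, $X'$ be admissible. The following are equivalent.*

(i) *For some coupling and some constant $C<\infty$, $d_F(S,S')\le C$ a.s.*

(ii) *For some coupling, $d_F(S,S')<\infty$ with positive probability.*

(iii) *For some $\beta>0$ and some linear form $\ell$,*
$$q'=\beta q\qquad\text{and}\qquad k'=\beta k+\ell q.\tag{1.1}$$

A standard Brownian motion is within Fréchet distance 1 of the walk formed by its successive exits from unit balls, and for that walk $k'=0$. Hence:

COROLLARY 1. *Let $d\ge2$, let $X$ be admissible, and let $B$ be a Brownian motion with the same covariance. If $q$ divides $k$, then for some coupling $d_F(S,B)$ is a.s. bounded by a constant. If not, $d_F(S,B)=\infty$ a.s. for every coupling.*

When $q(u)=q_0|u|^2$, the invariant in (1.1) is the harmonic part of the cubic form $k/q_0$. In the plane $\mathbb C$ it amounts to one number,
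$$\kappa:=EX^3/E|X|^2.\tag{1.2}$$
For the simple random walk $\kappa=0$. For the walk $S$ whose steps are uniform on the cube roots of unity, $\kappa=1$. This walk cannot stay at bounded distance from a Brownian curve, nor from a copy of $2S$, nor from a copy of its own time reversal $-S$. It can stay at bounded distance from the walk that takes a step $2X$ with probability $1/5$ and a uniformly distributed unit step otherwise.

If $S-S'\circ\lambda$ is bounded, then $\lambda(t)/t\to1/\beta$ by Lemma 6 below, so the difference is a step function with $O(n)$ jumps on $[0,n]$. Divided by $\sqrt n$, it then has $p$-variation norm $O(n^{1/p-1/2})$, uniformly in $p\ge1$. Thus for such walks (1.1) is exactly the condition for the rate of [7] to persist at $p=\infty$ after a change of time. The time change is not required to consist of stopping times. When (1.1) fails, we do not determine how fast the distance grows.

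Sections 2–4 prove that (iii) implies (i). We replace the steps one block at a time, as in Lindeberg's method [11], and hide each replacement in the future of the path. The way we spread mass along deformations resembles the canonical path method [3]. Sections 5–7 prove that (ii) implies (iii). There we use the idea of an effective position for a rough boundary, familiar from wall laws [8], and an iteration on finer and finer scales in the spirit of Nash [12]. Clearly (i) implies (ii).

**2. A comparison process.** Assume (iii). After a linear change of coordinates, $q(u)=q_0|u|^2$. Every cubic form is uniquely a harmonic cubic plus a multiple of $|u|^2$. Let $H$ be the harmonic part of $k/q_0$. By (iii), $X'$ also has a scalar covariance and gives the same $H$. We will couple both walks, rescaled, to one Lévy process $Z$ that depends only on $H$ and a small $\varepsilon>0$. Constants $C,c>0$ will not depend on $\varepsilon$.

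Let $M:=4d+14$ and $r:=1/(200(M+1))$. Let $\pi_0$ be a positive measure on the sphere $|x|=r$ with density $c_1+c_2H$. Let $\pi$ be the image of $dt\otimes\pi_0$ under $(t,x)\mapsto tx$, $0\le t\le1$. By the orthogonality of spherical harmonics and the Funk–Hecke formula, we can choose $c_2$, and then $c_1$, so that for some $b\geq0$
$$\int u\cdot x\,d\pi=0,\qquad\int(u\cdot x)^2d\pi=b|u|^2,\qquad\int(u\cdot x)^3d\pi=H(u).$$
Write $|\pi|$ for the total mass, and assume $\varepsilon|\pi|\le1/4$.

Let $Z$ be a standard Brownian motion plus an independent compound Poisson process with Lévy measure $\varepsilon\pi$. Let $P_x$ be its law when started at $x$, and $P_\mu:=\int P_x\,d\mu(x)$. Its forward generator and exponent are
$$Lf=\tfrac12\Delta f+\varepsilon(f*\pi-|\pi|f),\qquad\Psi(\xi)=\tfrac12|\xi|^2+\varepsilon\int(1-e^{i\xi\cdot x})\,d\pi(x),$$
so that $\widehat{Lf}=-\Psi\hat f$. With $\varepsilon':=\varepsilon/(1+\varepsilon b)$, comparison of Taylor coefficients gives
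$$Ee^{i\varepsilon'\xi\cdot X}-1=(\text{an affine function})\cdot\Psi(\xi)+O(|\xi|^4).\tag{2.1}$$

Stop $\varepsilon'S$ when it has twice in succession moved to distance at least 1 from its previous stopping place. Call the stopped path a *block*, and let $\mu$ be the law of its endpoint. Let $\nu$ be the corresponding law for $Z$. As $\varepsilon\to0$, both converge to the law $\nu_0$ of the sum of two independent uniform unit vectors. Since $d\ge2$, the support of $\nu_0$ is the whole ball of radius 2. Let $U$ be the ball $|x|\le2.01$ and $P_U:=\int_UP_x\,dx$. Stopping times may be randomized.

LEMMA 1. *For small $\varepsilon$ there are laws $\mu^*,\nu^*$ and numbers $\delta=\delta(\varepsilon)>0$, tending to 0 with $\varepsilon$, such that:*

(a) *If $Z$ starts with law $\mu$, it can be stopped with law $\mu^*$ without moving more than $1/10$ from its start.*

(b) *If $Z$ starts at 0, it can be stopped with law $\nu^*$ at a time by which it has reached distance 1, but not distance 3.*

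(c) *$\mu^*\ge c\,dx$ on $U$, and $\sigma:=\mu^*-\nu^*$ has a density supported in $U$ with $\|\sigma\|_{C^{d+5}}\le\delta$.*

(d) *$\sigma=L\psi$, where $|D^l\psi(x)|\le C\delta(1+|x|)^{-d-2-l}$ for $0\le l\le4$.*

PROOF. Let $\eta$ be the law of $Z$, started at 0, at its first jump or first exit from the ball of radius $r$, whichever comes first. Then $\eta=\eta_0+\varepsilon g*\pi$, where $\eta_0$ is a multiple of the uniform law on the sphere and $g$ is the expected occupation measure. Itô's formula gives $(\frac12|\xi|^2+\varepsilon|\pi|)\hat g=1-\hat\eta_0$. So $|\hat\eta(\xi)|\le C(1+|\xi|)^{-1/2}$.

Put $\mu_1:=\mu*\eta^{*M}$, $\nu_1:=\nu*\eta^{*M}$ and $\sigma:=\mu_1-\nu_1$. These are supported in $U$ for small $\varepsilon$. By dominated convergence in the Fourier inversion formula, $\|\sigma\|_{C^{d+5}}\to0$.

Let $\eta'$ be the exit law of $Z$ from a ball whose radius is uniform on $[0,1/20]$. It dominates $c\,dx$ on $|x|\le1/20$. With $\omega:=\min(\mu_1,\nu_1)$, set
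$$\mu^*:=\mu_1-\omega+\omega*\eta',\qquad\nu^*:=\nu_1-\omega+\omega*\eta'.$$
We reach $\mu^*$ from $\mu_1$ by continuing with probability $d\omega/d\mu_1$, and similarly for $\nu^*$. This gives (a) and (b). By the convergence to $\nu_0$, every ball of radius $1/20$ centered in $U$ has $\omega$-mass at least $c$ for small $\varepsilon$. This gives (c).

By optional stopping, $\hat\nu-1$ is $-\Psi$ times the transform of a compactly supported occupation measure. Likewise $\hat\mu-1$ is the left side of (2.1) times such a transform. So $\hat\sigma=A_1\Psi+O(|\xi|^4)$ with $A_1$ affine, and by (c) the coefficients of $A_1$ are $O(\delta)$.

Define $\hat\psi:=-\hat\sigma/\Psi$. Since $\operatorname{Re}\Psi\ge|\xi|^2/2$, for each multi-index $\alpha$
$$|\partial^\alpha(\hat\psi+A_1)|\le C_\alpha\delta|\xi|^{2-|\alpha|}\quad(|\xi|\le1),\qquad|\partial^\alpha\hat\psi|\le C_\alpha\delta|\xi|^{-d-5}\quad(|\xi|\ge\tfrac12).$$
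Use a smooth dyadic partition of unity. After integration by parts, the part of $\hat\psi+A_1$ on $|\xi|\asymp2^{-n}$ contributes at most $C\delta2^{-n(d+2+l)}(1+2^{-n}|x|)^{-d-7}$ to $|D^l\psi(x)|$. What remains is smooth and contributes at most $C\delta(1+|x|)^{-d-7}$. Summing gives (d). □

**3. Deformations of paths and $p$-variation.** Fix $p:=9/4$. A *piece* is a path on a compact time interval, and $\oplus$ denotes concatenation of increments. We describe pieces on an auxiliary interval, to be run through at constant speed in a stated duration.

Let $B$ be a standard Brownian motion. Let $(t_i,v_i,x_i)$ be an independent Poisson process on $[0,1]\times[0,\infty)\times\mathbb R^d$ with intensity $\varepsilon\,dt\,dv\,\pi_0(dx)$. For $\rho>0$ and $0\le t\le1$ put
$$u_\rho(v):=(\min(\rho,1)-v/\rho^2)^+,\qquad Y^\rho(t):=\rho B(t)+\sum_{t_i\le t}u_\rho(v_i)x_i,$$
and $Y^0:=0$. Give $Y^\rho$ the duration $\rho^2$. For $\rho\ge1$ it is a copy of $Z$ on $[0,\rho^2]$. For $\rho<1$ it becomes one on adding an independent Poisson family of jumps, which is empty with probability at least $3/4$.

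For $R\ge1$ define
$$N(t):=\Big(\frac1R\int_0^R\|\partial_\rho Y^\rho\|_{(p),[0,t]}^{10}\,d\rho\Big)^{1/10}.$$

LEMMA 2. *There is a constant $A$, independent of $R$ and $\varepsilon$, such that $P(N(1)>A\text{ or }|B(1)|>A)\le1/4$. For $s,s'\in[0,1]$,*
$$\|Y^{sR}-Y^{s'R}\|_{(p),[0,t]}\le N(t)R|s-s'|^{9/10}.\tag{3.1}$$
*If $\tau\le1$ and $N\le A$ on $[0,\tau)$, then $N(\tau)\le A+3$.*

PROOF. We have $|\partial_\rho u_\rho|\le3$ and $\int|\partial_\rho u_\rho|^2dv\le9$. So $\partial_\rho Y^\rho$ is a centered Lévy process with jumps at most 3 and bounded variance, and its tenth moment at time 1 is bounded. Lépingle's inequality [10] states that $E\|W\|_{(p)}^{10}\le C_pE|W(1)|^{10}$ for a martingale $W$ on $[0,1]$ and $p>2$. Hence $EN(1)^{10}\le C$. Hölder's inequality gives (3.1), and the bound on the jumps gives the last statement. □

For $j\ge0$ and $R=2^j$, let $Y_j$ be independent copies of $Y$, conditioned on $N(1)\le A$ and $|B(1)|\le A$. For $j=0$ condition also on there being no point with $v_i\le1$. Each conditioning event has probability at least $1/2$. Let $\Theta$ be independent and uniform in $U$.

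For a piece $F$ starting at 0, let
$$\langle F;y,x\rangle(t):=y+F(t)+t(x-y-F(1)),$$
with the same duration as $F$. Put $Q_x^j:=\langle Y_j^R;\Theta,x\rangle$. Let $Q_x^{-1}$ be the piece of duration 0 at $x$.

We use two kinds of *families of scale $R=2^j$*, written $G_x^s$, $0\le s\le1$. The first kind leads from $Q_x^{j-1}$ to $Q_x^j$:
$$G_x^s:=\langle Y_0^s;(1-s)x+s\Theta,x\rangle,\qquad x\in U,\ j=0,\tag{3.2}$$
$$G_x^s:=\langle Y_j^{sR}+Y_{j-1}^{(1-s)R/2};\Theta,x\rangle,\qquad|x|\le4R,\ j\ge1.\tag{3.3}$$
The duration in (3.3) is the sum of the two durations.

For the second kind take a fresh, unconditioned $Y$ and an integer $i\ge0$. Let $\tau_i$ be the minimum of $4^{-i}$, the first time that $N>A$, and the first time that $|Y^R|>2^{-i}R$. By Lemma 2 and Doob's inequality, $E\tau_i\ge c4^{-i}$. Let $V^s$ be $Y^{sR}$ on $[0,\tau_i]$, with duration $s^2R^2\tau_i$ and endpoint $\xi^s$. Set
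$$G_x^s:=Q^j_{x+\xi^1-\xi^s}\oplus V^s,\qquad|x|\le4R.\tag{3.4}$$
Below, $\oplus Z$ means continuation by an independent copy of $Z$.

LEMMA 3. *In each family the endpoint of $G_x^s$ does not depend on $s$, and $\|G_x^s\|_{(p)}\le CR$. Corresponding points of $G_x^s$ and $G_x^{s'}$ are within $CR|s-s'|^{9/10}$ of each other. For each $s$, integrating over the stated range of $x$,*
$$\int\operatorname{Law}(G_x^s\oplus Z)\,dx\le CR^dP_U.\tag{3.5}$$

PROOF. Only (3.5) is not immediate from Lemma 2. For (3.2) with $s=0$ it is trivial. Otherwise, in (3.2) or (3.3), let $T$ be the duration, $y$ the starting point, and $J$ the jump part of the piece inside the brackets. We have $|J(1)|\le C\sqrt T$. Up to a constant factor we may drop the conditioning, retain this inequality, and give $J$ the law of the jump part of $Z$ on $[0,T]$.

Given $J$, $y$ and $x$, the path $G_x^s-J$ is then a Brownian bridge from $y$ to $x-J(1)$. When $x$ has Lebesgue measure on its range, $(y,x)$ has density at most $CR^dT^{-d/2}$. This density is supported on $y\in U$, $|x-y|\le C\sqrt T$. It is therefore at most $CR^d$ times the $N(0,TI)$ density at $x-J(1)-y$, and (3.5) follows. The same argument applies to $Q_x^j$ with $|x|\le CR$.

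For (3.4), condition on the fresh $Y$ and substitute $x':=x+\xi^1-\xi^s$, so that $|x'|\le CR$. By the strong Markov property, after adding the missing jumps if $sR<1$, we have $\operatorname{Law}(V^s\oplus Z)\le2P_0$. So the bound for $Q_{x'}^j$ applies. □

LEMMA 4. *There are countably many families, each with a function $\phi$ on its range of $x$, such that*
$$P_{\mu^*}-P_{\nu^*}=\sum\int\phi(x)\big[\operatorname{Law}(G_x^0\oplus Z)-\operatorname{Law}(G_x^1\oplus Z)\big]dx.\tag{3.6}$$
*The sum of $\|\phi\|_\infty$ over the families of scale $R$ is at most $C\delta R^{-d-4}$.*

PROOF. Let $\chi$ be smooth, equal to 1 on $|x|\le1$ and to 0 on $|x|\ge2$. Put $\chi_j:=\chi(\cdot/2^j)$ for $j\ge0$, $\chi_{-1}:=0$, and
$$\psi_j:=(\chi_j-\chi_{j-1})\psi,\qquad\zeta_j:=\sigma-L(\chi_j\psi)=L((1-\chi_j)\psi).$$
For $R=2^j\ge1$, $\zeta_j$ is supported in $|x|\le3R$. Since $\|Lf\|_\infty\le C\|D^2f\|_\infty$, Lemma 1(d) gives $\|\zeta_j\|_\infty\le C\delta R^{-d-4}$.

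Write $[f]_j:=\int f(x)\operatorname{Law}(Q_x^j\oplus Z)\,dx$. The left side of (3.6) is $[\zeta_{-1}]_{-1}$, and $[\zeta_j]_j\to0$ in total variation. Also
$$[\zeta_{j-1}]_{j-1}-[\zeta_j]_j=\big([\zeta_{j-1}]_{j-1}-[\zeta_{j-1}]_j\big)+[L\psi_j]_j.$$
The term in parentheses comes from a family of the first kind, with $\phi=\zeta_{j-1}$.

For the last term, let $\alpha_i$ be the law of $\xi^1$ for the time $\tau_i$. Let $g_i$ be the expected occupation measure of $V^1$, divided by its mass $m_i:=R^2E\tau_i$. Then $g_i$ is supported in $|x|\le2^{-i}R$, and Dynkin's formula gives $L(f*g_i)=(f*\alpha_i-f)/m_i$.

Define $f_0:=\psi_j$ and $f_{i+1}:=f_i-f_i*g_i$. All these are supported in $|x|\le4R$. For $i\geq4$, bound each of the last four differencing operations by a derivative, and each of the others by a factor 2. This gives
$$\|f_i\|_\infty\le C2^i(2^{-i}R)^4\|D^4\psi_j\|_\infty\le C\delta8^{-i}R^{-d-2},$$
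and the final bound is clear for $i<4$. Thus $\psi_j=\sum_if_i*g_i$. With $\phi_i:=f_i/m_i$,
$$L\psi_j=\sum_i(\phi_i*\alpha_i-\phi_i),\qquad\|\phi_i\|_\infty\le C\delta2^{-i}R^{-d-4}.$$
Finally, $[\phi_i*\alpha_i]_j-[\phi_i]_j$ is the term of (3.6) for the family (3.4), because $V^1\oplus Z$ has law $P_0$. □

**4. The coupling.**

LEMMA 5. *There is a coupling of $W$ with law $P_{\mu^*}$ and $W^*$ with law $P_{\nu^*}$ such that, a.s., for some increasing homeomorphism $\lambda$ and all $t\ge0$,*
$$|W^*(\lambda(t))-W(t)|\le C\delta^{9/20}\big(1+v_p(W;[0,t])\big)^{-10/9},$$
*provided $\varepsilon$ is small.*

PROOF. In (3.6), reverse the direction of $s$ wherever $\phi(x)<0$. Each term becomes $\Pi^0-\Pi^1$, where $\Pi$ is a positive measure on families of infinite paths $(w^s)$ having a common continuation, and $\Pi^s$ is the marginal of $w^s$. By (3.5), $\Pi^s\le CR^d\|\phi\|_\infty P_U$.

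At scale $R$ let $n_R:=\lceil\delta^{-1/2}R^{3.9}\rceil$. Form the sum, over all terms and all $0\le i<n_R$, of the images of $\Pi$ under
$$(w^s)\mapsto(w^{i/n_R},w^{(i+1)/n_R}).$$
Its first marginal is at most $C\sum_Rn_R\delta R^{-4}P_U\le C\delta^{1/2}P_U$. For small $\varepsilon$ this is at most $P_{\mu^*}$, by Lemma 1(c). Put the rest of $P_{\mu^*}$ on the diagonal. By telescoping, the second marginal of the resulting law is $P_{\mu^*}-\sum(\Pi^0-\Pi^1)=P_{\nu^*}$.

For a pair coming from scale $R$, let $\lambda$ match corresponding points of the pieces and then the common continuation. On the pieces, the error is at most
$$\Delta_R:=CRn_R^{-9/10}\le C\delta^{9/20}R^{-5/2},$$
while $v_p\le CR^{9/4}$. Afterwards the error is 0. This gives the bound.

One adjustment is needed at $s=0$, where a final piece has duration 0 and the piece matched with it lies within $\Delta_R$ of the common endpoint. Attach to both a short part of the continuation, of $p$-variation norm at most $\min(\Delta_R,1)$, and match these linearly. This changes only the constants. □

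PROOF THAT (iii) IMPLIES (i). Glue the coupling of Lemma 5 to the stopping rules of Lemma 1(a),(b). We get a joint law for two objects. One is a copy of $Z$ started at 0. The other is a block followed by an independent copy of $Z$.

Start with $W_0:=Z$ and $y_0:=0$. Given $W_{n-1}$, which starts at $y_{n-1}$, use the translated conditional distribution and fresh randomness to draw the $n$th block, ending at $y_n$, and its continuation $W_n$. By induction, the blocks have i.i.d. increments and $W_n-y_n$ is a copy of $Z$ independent of the first $n$ blocks. So the blocks form a copy of $\varepsilon'S$.

The stopping rules provide times $a_n<e_n\le b_n$, with $a_0=0$, such that
$$|W_n-y_n|\le\tfrac1{10}\text{ on }[0,a_n],\qquad|W_n(e_n)-y_n|\ge1,\qquad|W_n-y_n|\le3\text{ on }[0,b_n].$$
Lemma 5 provides increasing homeomorphisms $\lambda_n:[a_n,\infty)\to[b_{n-1},\infty)$ with
$$|W_{n-1}(\lambda_n(t))-W_n(t)|\le C\delta^{9/20}\big(1+v_p(W_n;[a_n,t])\big)^{-10/9}.\tag{4.1}$$

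Let $\Lambda_{j,n}:=\lambda_{j+1}\circ\dots\circ\lambda_n$, the identity if $j=n$. We claim that for small $\varepsilon$,
$$|W_j(\Lambda_{j,n}(t))-W_n(t)|\le\tfrac1{10}\qquad(j\le n,\ t\ge a_n).\tag{4.2}$$
Use induction on $n-j$, and let $j<i\le n$. The intervals $\Lambda_{i,l}([a_l,e_l])$, $i\le l<n$, do not overlap and lie in $[a_i,\Lambda_{i,n}(t)]$. By the induction hypothesis, $W_i$ changes by at least $7/10$ over each. So its $p$-variation on $[a_i,\Lambda_{i,n}(t)]$ is at least $(n-i)/3$. By (4.1), the left side of (4.2) is at most
$$C\delta^{9/20}\sum_{l\ge0}(1+l/3)^{-10/9},$$
which is at most $1/10$ for small $\varepsilon$. This proves the claim.

Put $T_n:=\Lambda_{0,n}(a_n)$. Then $[T_n,T_{n+1}]=\Lambda_{0,n}([a_n,b_n])$, and on this interval $|Z-y_n|\le3.1$. Also $Z$ oscillates there by at least $7/10$, so the $T_n$ increase strictly to $\infty$. The block starting at $y_n$ stays within 3 of $y_n$. Hence $d_F(\varepsilon'S,Z)\le7$.

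Take $\varepsilon$ small enough for both walks, and construct $\varepsilon'S'$ from the same $Z$. Then $d_F(S,S')\le14/\varepsilon'$ a.s. □

**5. Walls.** From here on the notation of Sections 2–4 is dropped. Assume (ii), and choose $D<\infty$ such that $d_F(S,S')<D$ with positive probability.

LEMMA 6. *We have $q'=\beta q$ for some $\beta>0$. Almost surely, every time change $\lambda$ for which $S-S'\circ\lambda$ is bounded satisfies $\lambda(t)/t\to1/\beta$.*

PROOF. For a unit vector $u$, let $N_r(t)$ be the largest number of nonoverlapping intervals in $[0,t]$ over which $u\cdot S$ changes by at least $r$. This is a renewal process, whose cycles end when the range of $u\cdot S$ since the last renewal reaches $r$. By Donsker's theorem and uniform integrability, the mean cycle length is asymptotic to $cr^2/q(u)$ as $r\to\infty$, with $c$ absolute.

If $|S-S'\circ\lambda|\le C$, then $N'_{r+2C}(\lambda(t))\le N_r(t)\le N'_{r-2C}(\lambda(t))$. Letting $t$ and then $r$ tend to $\infty$ gives $\lambda(t)/t\to q(u)/q'(u)$. This holds for a countable dense set of $u$ at once, so the ratio is constant. □

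Suppose that (iii) fails, and make $q$ a multiple of $|u|^2$. The function $(k'-\beta k)/q$ is homogeneous of degree 1 and not linear, so it fails to be linear on some plane. Project both walks onto that plane and identify it with $\mathbb C$. Then $EX=EX^2=0$, and likewise for $X'$. Since
$$(u\cdot X)^3=\tfrac14\operatorname{Re}(\bar u^3X^3)+\tfrac34|u|^2|X|^2(u\cdot X),$$
the numbers $\kappa,\kappa'$ of (1.2) differ. After a common rotation and contraction we may assume
$$|X|,|X'|\le1,\qquad\kappa-\kappa'\ \text{ is real and positive}.\tag{5.1}$$

Write $z=x+iy$, and call $y$ the height. A *pattern* is a finite sequence of points. A *wall of thickness $h$* is a Borel set $\mathcal W$ of patterns with two properties: every point of every pattern has height at most $h$, and every single point of height at most $-h$ is a pattern.

A walk *completes* $\mathcal W$ at the first time $\tau(\mathcal W)$ by which it has visited, in order, the points of some pattern. Visits at equal times are allowed. For a walk started above $h$, the height at completion lies in $[-h-1,h]$. Let $\mathcal W^D$ consist of the sequences that are termwise at distance less than $D$ from a pattern of $\mathcal W$.

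PROPOSITION 1. *Under (5.1), for any $D,A>0$ there are a wall $\mathcal W$ and numbers $w,K$ such that, from every starting point of height at least $K$,*
$$Ey(S_{\tau(\mathcal W)})\ge w+A,\qquad Ey(S'_{\tau(\mathcal W^D)})\le w.$$

This is proved in Section 7. We first deduce the theorem from it.

PROOF THAT (ii) IMPLIES (iii). Take $A:=4D+7$. We may assume $K>h+D$, where $h$ is the thickness of $\mathcal W$. Let $H$ be large.

Start $S$ at a height in $[H,H+1)$, and let $p$ be the probability that it completes $\mathcal W$ before reaching height $2H$. As $H\to\infty$, it first descends to height $K+1$ with probability $\frac12+o(1)$. From there it completes the wall first with probability $1-o(1)$. Optional stopping of the height gives
$$H+1\ge2H(1-p)+\tfrac12(w+A)-o(1).$$
Similarly, start $S'$ at a height in $[H-D,H-D+1)$, and let $p'$ be the probability that it completes $\mathcal W^D$ before reaching height $2H+D+1$. Then
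$$H-D\le2H(1-p')+D+2+\tfrac12w+o(1).$$
Both estimates are uniform in the starting point. So for a fixed large $H$ there are constants $p_0>p_0'$ with $p\ge p_0$ and $p'\le p_0'$.

Return to the coupled walks. Let $E_j$ be the event that the part of $S$ between its first passages of heights $2jH$ and $(2j+1)H$ completes $\mathcal W+i(2j-1)H$. Define $E_j'$ using $S'$, the same translate of $\mathcal W^D$, and the heights $2jH-D$ and $(2j+1)H+D+1$. Apply the strong Markov property and the martingale strong law to each walk separately. Almost surely, the $E_j$ have lower frequency at least $p_0$, and the $E_j'$ have upper frequency at most $p_0'$.

But if $|S-S'\circ\lambda|<D$ throughout, the running maxima of the heights also differ by less than $D$. Then $E_j$ implies $E_j'$ for every $j$. So $d_F(S,S')<D$ has probability 0, a contradiction. □

**6. Two rows of bumps.** Fix smooth functions $f_1,f_2:\mathbb R\to[0,1]$ of period 1, positive exactly on $(0,0.1)+\mathbb Z$ and $(0.2,0.3)+\mathbb Z$, respectively. For small $a>0$, let $\Sigma_j$ be the graph of $af_j$, and let $\Sigma_0$ be the real axis. The arcs where $f_j>0$ are the *bumps* of $\Sigma_j$.

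Give a planar Brownian motion $B$ a state, initially 0. On hitting $\Sigma_1$, it switches to state 1 if it is on a bump, and to state 2 otherwise. In state 1 it switches to state 2 on hitting $\Sigma_2$. In state 2 it stops. Thus it stops on the axis, unless it meets a bump of the first row and later one of the second.

Let $v_j$ be the expected final height from state $j$. So $v_2=y$. The function $v_1$ is bounded and harmonic above $\Sigma_2$ and equals $y$ on $\Sigma_2$. The function $v_0$ is bounded and harmonic above $\Sigma_1$, equals $v_1$ on its bumps, and is 0 on the rest of $\Sigma_1$.

Near a bump of $\Sigma_1$, the boundary values of $v_0$ are $v_1(x+iaf_1(x))$, and $v_1$ vanishes on the axis there. By the Schauder estimates ([6], Chapter 6), both functions are smooth up to the boundary, and uniformly in small $a$,
$$\|v_1\|_{C^2}\le Ca,\qquad\|v_0\|_{C^2}\le Ca^2.\tag{6.1}$$
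By periodicity their derivatives are $O(e^{-y})$, and $v_0$ has a limit $v_0(\infty)$ as $y\to\infty$.

At a switch put $J:=v_{\rm new}-v_{\rm old}$. This function vanishes along the arc on which the switch occurs. Let $\phi$ be the angle of the tangent to that arc and $g$ the upward normal derivative of $J$, so that $\nabla J=ige^{i\phi}$.

We have $g\ge0$. Indeed, the maximum principle gives first $y-v_1\ge0$, then $y-v_0\ge0$, and then $v_1-v_0\ge0$ above both curves.

Let $E_\infty$ refer to a start uniformly distributed on $[0,1]+2i$. For periodic functions of the switches, it is the limit of $E_z$ as $y(z)\to\infty$. With sums over the switches, and $\partial:=\partial/\partial z$, define
$$m_0:=E_\infty\sum g,\qquad m_3:=E_\infty\sum ge^{-3i\phi},\qquad\gamma:=\frac{2i}3E_\infty\sum y\,\partial^2J.$$
Let $v$ denote the function of the current state. Since $\partial^2v$ is holomorphic, $\frac12\Delta(y\,\partial^2v)=i\,\partial^3v$. So Itô's formula, applied up to the final stop, gives
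$$\frac23E_z\int\partial^3v(B_t)\,dt\longrightarrow\gamma\qquad\text{as }y(z)\to\infty.\tag{6.2}$$

LEMMA 7. *As $a\to0$, $m_0=1+O(a^3)$, $m_3=1+O(a^3)$, and $\gamma=\gamma_0a^2+o(a^2)$ with $\gamma_0>0$.*

PROOF. Between switches $\nabla v(B_t)$ is a bounded martingale. Its initial mean under $E_\infty$ is 0 and its final value is $\nabla y=i$. Hence $E_\infty\sum ge^{i\phi}=1$.

The angle $\phi$ is 0 off the bumps and $O(a)$ on them. On a bump of $\Sigma_1$, $g=O(a)$ by (6.1). On a bump of $\Sigma_2$, $g=O(1)$. But a switch there has probability $O(a)$, since $B$ must travel a distance $0.1$ from a height at most $a$ without hitting the axis. So $E_\infty\sum g\phi^2=O(a^3)$. The first two claims follow from
$$1=\cos\phi+O(\phi^2),\qquad e^{-3i\phi}=4-3e^{i\phi}+O(\phi^2).$$

In $\gamma$, switches on the axis contribute 0. Those on bumps of $\Sigma_2$ contribute $O(a^3)$, as does the term $y\,\partial^2v_0$ on bumps of $\Sigma_1$. This leaves $y\,\partial^2v_1$ on bumps of $\Sigma_1$.

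As $a\to0$, the abscissa of the first switch becomes uniform modulo 1, and $v_1/a$ converges to the Poisson integral of $f_2$. By Schwarz reflection, the derivatives converge uniformly near the support of $f_1$. On the axis there, $\partial^2$ of that Poisson integral is $(\pi i)^{-1}\int f_2(t)(t-x)^{-3}dt$. Thus
$$\gamma_0=\frac2{3\pi}\int_0^1\int_{\mathbb R}\frac{f_1(x)f_2(t)}{(t-x)^3}\,dt\,dx.$$
This is positive because $\sum_{n\in\mathbb Z}(s+n)^{-3}>0$ for $0<s<1/2$. □

The difference between the orders $a^2$ and $a^3$ is what we will use. The bumps separate the two walks by an amount of order $a^2$, while they magnify earlier errors only by $1+O(a^3)$.

**7. Walls built from walls.** Call a triple $(D,\alpha,\Gamma)$, with $\Gamma\in\mathbb C$, *attainable* if there are a wall $\mathcal W$ and a number $K$ with the following property. For every angle $\theta$ and every starting point of height at least $K$, the walks with steps $e^{i\theta}X$ and $e^{i\theta}X'$ satisfy
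$$Ey(S_{\tau(\mathcal W)})\ge\operatorname{Re}(\Gamma e^{3i\theta}\kappa)-\alpha,\qquad Ey(S'_{\tau(\mathcal W^D)})\le\operatorname{Re}(\Gamma e^{3i\theta}\kappa')+\alpha.\tag{7.1}$$

LEMMA 8. *Fix a small $a$. If $(D',\alpha,\Gamma)$ is attainable, then so is $(D,\alpha',\gamma+m_3\Gamma)$ whenever $0<D<D'$ and $\alpha'>m_0\alpha$.*

PROOF. Let $\mathcal W$, of thickness $h$, attain the first triple, with $K>h+D'$. Put $\eta:=(D'-D)/2$. We scale the steps by a small $\varepsilon$ and lay a small copy of $\mathcal W$ along each curve. In this proof constants may depend on $a$ and $\mathcal W$.

Let $\Phi_j(s+it)$ be the point at signed distance $\varepsilon t$ above $\Sigma_j$, on the normal at arc length $\varepsilon s$. Put $\mathcal W_0:=\varepsilon\mathcal W^\eta$. For $j=1,2$, let $\mathcal W_j$ consist of the images under $\Phi_j$ of patterns of $\mathcal W^\eta$, subject to two restrictions. All points of the original pattern have height above $-h-2$, and $f_j>0$ at the abscissa of each image point.

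Let $\mathcal V$ consist of the patterns of $\mathcal W_0$, together with all patterns of $\mathcal W_1$ followed by patterns of $\mathcal W_2$. This is a wall. For $S'$ we use $\mathcal V^{\varepsilon D}$, which is formed in the same way from the sets $\mathcal W_j^{\varepsilon D}$.

A walk starts in state 0. It enters state 2 when it completes its wall, and state 1 if before that it completes $\mathcal W_1$ (for $S'$, $\mathcal W_1^{\varepsilon D}$).

In state $j\in\{0,1\}$ the walk cannot go farther than $\varepsilon(h+1)$ below $\Sigma_{j+1}$. For its first point at distance $\varepsilon h$ or more below that curve is a one-point pattern of $\mathcal W_{j+1}$ or of $\mathcal W_0$. Extend $v_0,v_1$ smoothly and periodically across their boundaries. Each switch occurs within $O(\varepsilon)$ of a point where the corresponding $J$ is $O(\varepsilon)$. So $J=O(\varepsilon)$ at every switch.

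For a start at $z$, telescoping gives
$$Ey(S_\tau)-v_0(z)=E\sum_{\rm steps}\big(v(S_{n+1})-v(S_n)\big)+E\sum_{\rm switches}J.\tag{7.2}$$
Here $v$ belongs to the state at time $n$, after any switch at that time. We evaluate the two terms along arbitrary sequences with $\varepsilon\to0$, $y(z)\to\infty$, and rotation angles converging to some $\theta$.

*The steps.* Since $EX=EX^2=0$, Taylor's formula shows that the conditional mean of a step of $v$ is
$$\tfrac13\varepsilon^3\operatorname{Re}\big(e^{3i\theta}EX^3\,\partial^3v\big)+o(\varepsilon^3)e^{-y}.\tag{7.3}$$
This also holds in the layer of width $O(\varepsilon)$ below the boundary, as $\Delta v$ vanishes to infinite order on the boundary.

From any start, the expected number of steps at heights in $[j,j+1]$ before completion is at most $C\varepsilon^{-2}(j+2)$. So $\varepsilon^2\sum e^{-y(S_n)}$ has a uniformly bounded mean and, by the Markov property, a uniformly bounded second moment. The steps before the first descent to a large height $Y$ contribute $O(\varepsilon Ye^{-Y})$.

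From height $Y$ on, apply Donsker's theorem, using periodicity to keep the starting point in a compact set. One step takes Brownian time $\varepsilon^2E|X|^2/2$. The switching times and places converge to those of Section 6, by the local description below. Letting $Y\to\infty$ and using (6.2), the first term of (7.2) is
$$\varepsilon\operatorname{Re}(\gamma e^{3i\theta}\kappa)+o(\varepsilon).\tag{7.4}$$

*The switches.* Stop the walk when it first comes within $\varepsilon(K+1)$ of $\Sigma_1$. It has not yet visited any point of a pattern of $\mathcal W_0$ or $\mathcal W_1$, or of their enlargements. Let $w$ be the nearest point of $\Sigma_1$, with tangent angle $\phi$. By Donsker's theorem, $w$ converges in law modulo 1 to the Brownian switching point, which a.s. is not an endpoint of a bump.

Use coordinates centered at $w$, rotated by $-\phi$ and magnified by $1/\varepsilon$. The walk now has its steps rotated by a further $-\phi$, and it starts at a height in $[K,K+1]$. Let $\tau_*$ be the first time its height is at most $-h$. If $L$ is a large constant, then with probability as close to 1 as we wish, uniformly, it stays in the ball of radius $L$ until $\tau_*$.

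Suppose $w$ is at a fixed positive distance from the endpoints of the bumps and $\varepsilon$ is small. Then only one of $\mathcal W_0,\mathcal W_1$ has points near this ball. In the new coordinates, the relevant $\Phi_j$ differs there by less than $\eta$ from a horizontal translation. Let $\tau^\flat$ be the completion time of the corresponding translate of $\mathcal W$ for $S$, or of $\mathcal W^{D'}$ for $S'$. As long as the walk stays in the ball, the switching time $\tilde\tau$ satisfies
$$\tilde\tau\le\tau^\flat\quad\text{for }S,\qquad\qquad\tau^\flat\le\tilde\tau\le\tau_*\quad\text{for }S'.\tag{7.5}$$

If the walk has not switched before it leaves the ball, replace $\tilde\tau$ by $\tau^\flat$ for $S$ and by $\tau_*$ for $S'$. This produces a stopping time that always satisfies (7.5), and at which the height is bounded independently of $L$. The height stopped at $\tau_*$ is a martingale bounded below, so its mean cannot increase from one stopping time to a later one. Hence (7.1), with angle $\theta-\phi$, bounds the mean height at this stopping time, from below for $S$ and from above for $S'$.

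In the ball, $J$ equals $\varepsilon g(w)$ times the new height coordinate, up to $O(\varepsilon^2L^2)$. Also $g\ge0$, and $J=O(\varepsilon)$ on the exceptional events. So, apart from errors whose means are arbitrarily small multiples of $\varepsilon$, the conditional mean of $J$ for $S$ is at least
$$\varepsilon g(w)\big(\operatorname{Re}(\Gamma e^{3i(\theta-\phi)}\kappa)-\alpha\big).$$
For $S'$ it is at most the same expression with $\kappa'$ and $+\alpha$.

If $w$ is on a bump, the walk enters state 1 inside the ball, away from $\Sigma_2$ and without having visited a point of a pattern of $\mathcal W_0$ or its enlargement. Only later visits count for $\mathcal W_2$. So the same argument applies to the second switch, starting from the next approach to within $\varepsilon(K+1)$ of $\Sigma_2$.

Take expectations and add (7.4). We obtain
$$\liminf\ \varepsilon^{-1}\big(Ey(S_\tau)-v_0(z)\big)\ge\operatorname{Re}\big((\gamma+m_3\Gamma)e^{3i\theta}\kappa\big)-m_0\alpha,$$
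and for $S'$ the reverse inequality for the upper limit, with $\kappa'$ and $+m_0\alpha$.

The sequences were arbitrary. So for some fixed small $\varepsilon$ these bounds hold, within $(\alpha'-m_0\alpha)/2$, for all angles and all sufficiently high $z$. For high $z$ we also have $|v_0(z)-v_0(\infty)|\le\varepsilon(\alpha'-m_0\alpha)/2$. Therefore the wall $\varepsilon^{-1}(\mathcal V-iv_0(\infty))$ attains the required triple. □

PROOF OF PROPOSITION 1. The one-point patterns in the closed lower half-plane attain $(D+1,D+1,0)$. Apply Lemma 8 exactly $n:=\lfloor a^{-5/2}\rfloor$ times, lowering the first entry by $1/n$ each time. This attains $(D,\alpha,\Gamma)$ with
$$\alpha\le2m_0^n(D+1),\qquad\Gamma=\gamma(1+m_3+\dots+m_3^{n-1}).$$
By Lemma 7, as $a\to0$ we have $m_0^n\to1$ and $a^{1/2}\Gamma\to\gamma_0>0$. By (5.1), for $\theta=0$ the first bound in (7.1) exceeds the second by
$$(\kappa-\kappa')\operatorname{Re}\Gamma-2\alpha,$$
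which tends to $\infty$. For small $a$ it exceeds $A$. This proves Proposition 1 and completes the proof of Theorem 1. □
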